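\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\GB}{\mathrm{GB}}
\newcommand{\Net}{\mathsf{Net}}
\newcommand{\gmin}{G_{\min}}
\newcommand{\gprint}{G^{\circ}_{\min}}
\newcommand{\surv}{\ensuremath{\mathsf{Survivor}}}
\newcommand{\marmann}{\ensuremath{\mathsf{MARMANN}}}

\title{A Short Proof for Active Nearest-Neighbor Learning\\ in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kontorovich, Sabato and Urner that, in any metric space, an active learner can match the noisy-margin guarantee of a compressed nearest-neighbor classifier while requesting few labels. Our learner labels each Voronoi cell by one random example, and returns the candidate that survives the longest run of random tests. A single estimate of the survival time controls both the quality of the output and the number of labels, and it improves the original label bound. The same tools give a brief proof for the original algorithm, \marmann.
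\end{abstract}

\section{Introduction}

A pool-based active learner sees an unlabeled sample and pays for each label that it chooses to reveal. \citet{KSU}, henceforth KSU, showed that such a learner can save labels in a general metric space, with no assumption on the distribution. Their algorithm, \marmann, outputs a nearest-neighbor classifier on a net of the sample. Its generalization bound $\hat G$ is within a constant factor of the best noisy-margin bound over all scales, and on a pool of size $m$ it requests $\tilde O(1/\hat G+m\hat G)$ labels.

Most of their proof concerns the choice of scale. Cells are labeled by sampled majority votes, and errors are estimated by a doubling procedure based on the empirical Bernstein inequality. The scales are pruned to make the net sizes monotone, and are then explored by a binary search with three outcomes. Two separate case analyses bound the cost of this search and the quality of its result.

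\textbf{Our contributions}. We prove the guarantee with none of these components (Theorem~\ref{thm:main}). The learner, \surv, has the same input and the same kind of output as \marmann. Its label bound is smaller by logarithmic factors, and it does not need the hypothesis that there are at most $m$ classes. The only external result used is Chernoff's bound. Since KSU state their theorem for a particular algorithm, we also prove it for that algorithm (Theorem~\ref{thm:marmann}).

\textbf{Our approach}. Up to constants, the generalization bound of a classifier is $\psi=\epsilon+\phi$, where $\epsilon$ is its sample error and $\phi$ is a known penalty for its size. Test the classifier on random examples, charging it $\phi$ for each test and $1$ for each mistake, until it exhausts a fixed budget. It survives for a time proportional to $1/\psi$. The longest survivor in a list of candidates therefore nearly minimizes $\psi$. It is also, by definition, the candidate that received the most tests, so the total cost is bounded in terms of the \emph{output}.

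A short list suffices. We keep one net for each power of two, and label each of its cells by one random member. This gives expected error at most twice the noise level, so a few repetitions produce a good candidate.

\textbf{Paper structure}. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:cell} and~\ref{sec:select} analyze the candidates and their survival times, and Section~\ref{sec:proof} completes the proof of Theorem~\ref{thm:main}. Sections~\ref{sec:marmann} and~\ref{sec:lower} treat \marmann\ and a counterexample, and are not needed for that proof. Section~\ref{sec:discussion} is a short discussion.

\subsection{Related Work}

Margin-based compression of nearest-neighbor rules is due to \citet{GKN14,GKN17}. It rests on the sample compression argument of \citet{LW86}, \citet{FW95} and \citet{GHS05}, which we also follow. From KSU we take the relabeling of a net, the labeling of cells on demand, and the balance between $\epsilon$ and $\phi$. The passive version of their learner was studied by \citet{KSW17}, who remove the dependence on the number of classes by doubling the compression size, and compression bounds for relabeled nets were sharpened by \citet{HK21}. Later work on active nearest neighbors, such as \citet{NS20} and \citet{RC23}, gives guarantees of a different kind. We know of no later proof of the KSU theorem.

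Our ingredients are classical. The factor of two lost by copying one random label is the one in \citet{CH67}. Sampling until a fixed total is reached is inverse sampling \citep{Haldane45,DKLR00,Chen08}, and selecting a model by elimination on random test points is in the spirit of the races of \citet{MM93}. The square-root form of the binomial tail bound goes back to \citet{Okamoto59}.

\subsection{A Remark on the Statement}\label{sec:remark}

The printed theorem needs a correction. At scale $t$, KSU build their classifier on a $t/2$-net (their Section~4), but their bounds charge it the size of a $t$-net. With that accounting and universal constants, the statement is false for every learner (Proposition~\ref{prop:lower}). We charge the size of the net that is actually used, and obtain universal constants in every metric space. We also obtain the bound with the printed accounting when the doubling dimension is constant, which is the regime that KSU adopt in their Section~2.2.

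\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and Notation}

Let $(\cX,\rho)$ be a metric space, $\cY$ a finite label set, and $\cD$ a distribution on $\cX\times\cY$. Throughout, $m\ge6$, $\delta\in(0,\frac14)$, and $\log$ is the natural logarithm. We make the usual measurability assumptions. The sample is $S=((x_i,y_i))_{i\in[m]}\sim\cD^m$. The learner sees the pool $U=(x_i)_{i\in[m]}$ and may request any $y_i$.

A set $T$ of pool points divides $\cX$ into Voronoi \emph{cells}, with ties broken by a fixed ordering of $\cX$. A \emph{rule} $h$ on $T$ gives each cell a label. Thus it is the nearest-neighbor classifier of a labeled copy of $T$, whose labels need not agree with those in $S$. We write $|h|=|T|$ for its size, $\epsilon(h)$ for the fraction of $S$ on which it errs, and $\err(h,\cD)=\P_{(X,Y)\sim\cD}[h(X)\ne Y]$.

\subsection{Nets}

An \emph{$s$-net} of $U$ is a maximal subset whose points are at pairwise distance at least $s$. Fix any deterministic procedure that produces one, for example the greedy procedure. Call its output $\Net(U,s)$, and let $\cN(s)=|\Net(U,s)|$. The \emph{radius} of $T$ is $r(T)=\max_{x\in U}\min_{x'\in T}\rho(x,x')$. Maximality gives $r(\Net(U,s))<s$. For large $s$ the net is a single point.

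\subsection{The Noisy-Margin Benchmark}

Let $\nu(t)$ be the smallest fraction of $S$ whose removal leaves no two differently labeled examples at distance less than $t$. It is nondecreasing in $t$. Fix an optimal set to remove, and call its members \emph{$t$-noisy}. By the triangle inequality:
\begin{equation}\label{eq:pure}
\text{if $r(T)<t/2$, then in each cell of $T$ the examples that are not $t$-noisy share a label.}
\end{equation}
Define
\[
\phi(N)=\frac{(N+1)\log m+\log(1/\delta)}{m},\qquad
\GB(\epsilon,N)=\frac{m}{m-N}\Big(\epsilon+\frac23\phi(N)+\frac3{\sqrt2}\sqrt{\epsilon\,\phi(N)}\Big),
\]
with $\GB(\epsilon,m)=\infty$. This is exactly $\GB(\epsilon,N,\delta,m,1)$ in the notation of KSU. The benchmark, and the printed version discussed in Section~\ref{sec:remark}, are
\[
\gmin=\min_{t>0}\GB(\nu(t),\cN(t/2)),\qquad \gprint=\min_{t>0}\GB(\nu(t),\cN(t)).
\]
It is easier to work with
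\[
\psi(h)=\epsilon(h)+\phi(|h|),\qquad \psi^*=\min_{t>0}\big(\nu(t)+\phi(\cN(t/2))\big).
\]
Since $0\le\sqrt{\epsilon\phi}\le(\epsilon+\phi)/2$, every rule with $|h|\le m/2$ satisfies
\begin{equation}\label{eq:compare}
\tfrac23\psi(h)\le\GB(\epsilon(h),|h|)\le5\psi(h).
\end{equation}
Let $\lambda=2^{\mathsf{ddim}(\cX)}$, possibly infinite, be the least number such that every ball is covered by $\lambda$ balls of half its radius. Then
\begin{equation}\label{eq:bench}
\psi^*\le\tfrac32\min\{\gmin,\ \lambda^3\gprint\}.
\end{equation}
The first bound holds because $\GB(\epsilon,N)\ge\frac23(\epsilon+\phi(N))$. For the second, cover $U$ by $\lambda^3\cN(t)$ balls of radius $t/8$. Each contains at most one point of a $t/2$-net, so $\cN(t/2)\le\lambda^3\cN(t)$.

\subsection{A Binomial Tail Bound}

\begin{lemma}\label{lem:tail}
Let $Z$ be binomial with mean $\mu$, and let $B>0$. Each of the events $\sqrt Z>\sqrt\mu+\sqrt B$ and $\sqrt Z<\sqrt\mu-\sqrt B$ has probability at most $e^{-B}$.
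\end{lemma}
\begin{proof}
We may assume that $\mu$ and the threshold $\sqrt\mu\pm\sqrt B$ are positive. Let $z$ be the square of the threshold. Chernoff's bound states that the tail beyond $z$, on either side of $\mu$, has probability at most $\exp(-(\mu-z+z\log(z/\mu)))$. The inequality $\log x\ge1-1/x$ at $x=\sqrt{z/\mu}$ gives
\[
\mu-z+z\log(z/\mu)\ \ge\ \mu+z-2\sqrt{\mu z}\ =\ B.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

Set $L=\lceil2\log_2(m/\delta)\rceil$. The learner is listed in Alg.~\ref{alg:main}. A \emph{test} of a rule $h$ draws a fresh uniform $i\in[m]$ and checks whether $h(x_i)\ne y_i$. The label of a cell is requested only when it is needed. A test therefore uses at most two labels, however large the rule is.

\begin{algorithm}[ht]
\caption{$\surv(U,\delta)$}\label{alg:main}
\begin{algorithmic}
\FOR{$b=1,2,4,\ldots$ with $b\le m/2$}
\STATE Among the nets $\Net(U,s)$, $s>0$, with at most $b$ points, let $T_b$ have the smallest radius.
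\FOR{$L$ independent repetitions}
\STATE In each cell of $T_b$, pick a uniformly random example of $S$ as its \emph{representative}.
\STATE Let the \emph{candidate} $h$ be the rule that gives each cell the label of its representative.
\STATE Test $h$ repeatedly, charging $\phi(|h|)$ per test and an additional $1$ per mistake.
\STATE Stop when the total charge is at least $9L$. Let $\tau(h)$ be the number of tests made.
\ENDFOR
\ENDFOR
\STATE Let $\hat h$ be a candidate with the largest $\tau$. Request its remaining labels and output it.
\end{algorithmic}
\end{algorithm}

The pool has finitely many subsets, so $T_b$ exists. A greedy net changes only when $s$ crosses a pairwise distance, so with greedy nets the algorithm runs in polynomial time.

\begin{theorem}[Main result]\label{thm:main}
Let $m\ge6$, $\delta\in(0,\frac14)$ and $S\sim\cD^m$. Let $\hat h$ be the output of $\surv(U,\delta)$, and let $\hat G=\GB(\epsilon(\hat h),|\hat h|)$. With probability at least $1-\delta$ over the sample and the algorithm,
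\begin{equation}\label{eq:error}
\err(\hat h,\cD)\le2\hat G\le255\min\{\gmin,\ \lambda^3\gprint\},
\end{equation}
and the number of labels requested is at most
\begin{equation}\label{eq:labels}
\frac{170\,L^2\log_2m}{\hat G}+\frac{3m\hat G}{2\log m}.
\end{equation}
In particular, with a universal implied constant, this number is
\begin{equation}\label{eq:ksu}
O\Big(\log^3\big(\tfrac m\delta\big)\Big(\frac1{\hat G}\log\frac1{\hat G}+m\hat G\Big)\Big).
\end{equation}
\end{theorem}

Eq.~\eqref{eq:ksu} is the label bound of KSU. The next result is their theorem for their own algorithm, which we recall in Section~\ref{sec:marmann} with its scales adjusted to the $t/2$-nets.

\begin{theorem}[Guarantee for \marmann]\label{thm:marmann}
Under the same hypotheses, with probability at least $1-\delta$, the output of \marmann\ satisfies Eq.~\eqref{eq:error} with another universal constant in place of $255$, and the number of labels it requests is bounded by Eq.~\eqref{eq:ksu}.
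\end{theorem}

Finally, the factor in front of $\gprint$ cannot be made universal.

\begin{proposition}[The printed benchmark]\label{prop:lower}
Fix $\delta$. For each $m$ there are a finite metric space, a greedy net procedure and a distribution with binary labels such that every classifier has error $\frac12$, while $\gprint=O(m^{-1/2})$ with probability tending to $1$ as $m\to\infty$.
\end{proposition}

\section{Active Nearest-Neighbor with One Label per Cell}\label{sec:cell}

In this section and the next, $S$ is fixed and probabilities refer to the algorithm. We first show that the list contains a good candidate.

\begin{lemma}\label{lem:good}
With probability at least $1-2^{-L}$, some candidate $h$ has $\psi(h)\le4\psi^*$.
\end{lemma}
\begin{proof}
Let $t$ attain $\psi^*$, and let $N=\cN(t/2)$. If $N>m/4$, then $\phi(N)>\frac14\log6>\frac13$, and any candidate on $T_1$ has $\psi(h)\le1+\phi(N)\le4\psi^*$.

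Otherwise, take a power of two $b$ with $N\le b\le2N\le m/2$. Then $\phi(|T_b|)\le2\phi(N)$, and $r(T_b)\le r(\Net(U,t/2))<t/2$. Consider one candidate $h$ on $T_b$. Draw $i\in[m]$ uniformly, and let $j$ be the index of the representative of the cell of $x_i$. Then $j$ is also uniform on $[m]$, since an example in a cell with $c$ examples is obtained with probability $\frac cm\cdot\frac1c$. By Eq.~\eqref{eq:pure}, $y_i=y_j$ unless $i$ or $j$ is $t$-noisy. Hence
\[
\E[\epsilon(h)]=\P[y_i\ne y_j]\le2\nu(t).
\]
By Markov's inequality, $\epsilon(h)\le4\nu(t)$ with probability at least $\frac12$, and in that case $\psi(h)\le4\psi^*$. There are $L$ independent candidates on $T_b$.
\end{proof}

\section{Model Selection}\label{sec:select}

The following estimate is all that model selection requires.

\begin{lemma}\label{lem:time}
Given a candidate $h$, with probability at least $1-2e^{-L}$,
\[
4L\le\tau(h)\,\psi(h)\le17L.
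\]
\end{lemma}
\begin{proof}
Write $\psi=\psi(h)$, and imagine that the tests continue forever. The charge after $n$ tests is $W_n=Z_n+n\phi(|h|)$, where $Z_n$ is the binomial number of mistakes. It increases with $n$ and has mean $n\psi$. Adding the same nonnegative constant to two nonnegative numbers brings their square roots closer, so the bounds of Lemma~\ref{lem:tail} also hold for $W_n$ and its mean. We apply them twice, with $B=L$.

For the largest $n\ge0$ with $n\psi<4L$, we get $\sqrt{W_n}<2\sqrt L+\sqrt L$. So $\tau(h)>n$, and $\tau(h)\psi\ge4L$.

For the smallest $n$ with $n\psi\ge16L$, we get $\sqrt{W_n}\ge4\sqrt L-\sqrt L$. So $\tau(h)\le n$, and $\tau(h)\psi\le16L+\psi$. Finally, $\psi\le1+\log(m/\delta)\le L$.
\end{proof}

\section{Bounding the Error and the Label Complexity}\label{sec:proof}

\subsection{Sample Compression with Arbitrary Labels}

It remains to pass from the sample to $\cD$. We use the standard compression argument: fix the points of a rule, treat the other examples as a test set, and take a union bound. Counting all $|\cY|^N$ labelings would spoil the factor $2$ in Eq.~\eqref{eq:error}, so we first merge the rare labels in each cell.\footnote{KSU derive this factor from the bound $p\le\hat p+\frac2{3n}\log\frac1\delta+(\frac{9\hat p(1-\hat p)}{2n}\log\frac1\delta)^{1/2}$, asserted with probability $1-\delta$ for a binomial proportion $\hat p$. We cannot quote it, because it fails at $\hat p=0$. For $p=\frac3{4n}\log\frac1\delta$, the probability that $\hat p=0$ tends to $\delta^{3/4}>\delta$.}

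\begin{lemma}\label{lem:compress}
With probability at least $1-\frac23\delta$ over $S$, every rule $h$ satisfies $\err(h,\cD)\le2\,\GB(\epsilon(h),|h|)$.
\end{lemma}
\begin{proof}
For $m\in\{6,7,8\}$ the right-hand side is at least $\frac43\log(4m^2)/(m-1)>1$, so assume $m\ge9$.

Fix $I\subset[m]$ of size $1\le N<m$, and put $A=m\phi(N)$. Condition on the examples indexed by $I$. We need only consider the case in which their points are distinct, and then they determine cells $V_i$, $i\in I$. For each cell, divide $\cY$ into groups: start from singletons, and keep merging two groups as long as their union $C$ has $\cD(V_i\times C)\le\frac14\cD(V_i\times\cY)$. At most seven groups remain, since among eight groups the two lightest could be merged.

Choose one group $C_i$ for each cell, and let $E=\bigcup_{i\in I}V_i\times(\cY\setminus C_i)$. Let $k$ count the examples in $E$ with index in $I$, that is, those with $y_i\notin C_i$. Let $Z$ count the other examples in $E$. Then $Z$ is binomial with mean $(m-N)\cD(E)$, so by Lemma~\ref{lem:tail},
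\begin{equation}\label{eq:union}
(m-N)\,\cD(E)\le\big(\sqrt Z+\sqrt{A+2k}\big)^2
\end{equation}
except with probability $e^{-A-2k}$. In each cell, one group contains $y_i$ and at most six do not. Summing over the choices of groups, and then over $I$, the total failure probability is at most
\[
\sum_{N\ge1}\binom mN\frac{\delta}{m^{N+1}}(1+6e^{-2})^N
\le\frac\delta m\big(\exp(1+6e^{-2})-1\big)\le\frac{6\delta}{m}\le\frac23\delta.
\]

Suppose that no failure occurs. Let $h$ be a rule on $\{x_i\}_{i\in I}$ with $M=m\epsilon(h)$ mistakes, and let $C_i$ be the group containing its label on $V_i$. Since $h$ errs everywhere on $E$, we have $Z+k\le M$. If $C_i$ is a singleton, then $E$ coincides with the error set of $h$ in that cell. If it is not, then $E$ has at least three quarters of the cell's mass. Thus $\err(h,\cD)\le\frac43\cD(E)$.

As $\log m\ge2$, we have $k\le N\le A/2$. So $k$ is at most both $M$ and $\sqrt{MA/2}$, and hence at most their average. Using $Z\le M-k$ in Eq.~\eqref{eq:union},
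\[
(m-N)\,\cD(E)\le M+k+A+2\sqrt{2MA}
\le\tfrac32M+A+\tfrac{9}{2\sqrt2}\sqrt{MA}
=\tfrac32(m-N)\,\GB(\epsilon(h),N).
\]
Since $\frac43\cdot\frac32=2$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
There are at most $L\log_2m\le Lm/2$ candidates. Since $L\ge10$, we have $Le^{-L}\le2^{-L}\le(\delta/m)^2$. So the conclusions of Lemmas~\ref{lem:good} and~\ref{lem:compress}, and that of Lemma~\ref{lem:time} for every candidate, all hold except with probability at most $\frac23\delta+(1+m)(\delta/m)^2<\delta$. Assume that they hold.

Let $h$ be the candidate from Lemma~\ref{lem:good}. The output survived at least as long as $h$, so
\[
\psi(\hat h)\le\frac{17L}{\tau(\hat h)}\le\frac{17L}{\tau(h)}\le\frac{17}4\psi(h)\le17\psi^*.
\]
By Lemma~\ref{lem:compress} and Eq.~\eqref{eq:compare}, $\err(\hat h,\cD)\le2\hat G\le170\psi^*$. Now Eq.~\eqref{eq:bench} gives Eq.~\eqref{eq:error}.

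Every candidate received at most $\tau(\hat h)\le17L/\psi(\hat h)\le85L/\hat G$ tests, each using at most two labels. Completing the output uses at most $|\hat h|\le m\psi(\hat h)/\log m\le3m\hat G/(2\log m)$ further labels. This gives Eq.~\eqref{eq:labels}.

For Eq.~\eqref{eq:ksu} it suffices that $\frac1G+mG=O(\frac1G\log\frac1G+mG)$ for all $G>0$. This is clear for $G\le1/e$. For $G>1/e$ both sides are $\Theta(mG)$, because $mG>6/e$, while $\frac1G<e$ and $-\frac1e\le\frac1G\log\frac1G<e$.
\end{proof}

\section{The Guarantee for \marmann}\label{sec:marmann}

\subsection{The Algorithm}

At scale $t$, \marmann\ uses the rule $h_t$ on $\Net(U,t/2)$ that labels each cell, on demand, by the most frequent label in $Q=\lceil18\log(4m^3/\delta)\rceil$ uniform draws from that cell. Write $\epsilon_t=\epsilon(h_t)$, $\phi_t=\phi(|h_t|)$ and $\psi_t=\epsilon_t+\phi_t$.

To estimate $\epsilon_t$, put $\eta=\delta/(2m^2)$, $\ell_n=\log(2n/\eta)$ and $u=416/(\eta\phi_t)$. Let $Z_n$ be the number of mistakes of $h_t$ in $n$ tests. The estimate is $\hat\epsilon_t=Z_n/n$ for the first $n\in\{8,16,\ldots\}$ such that $Z_n>52\ell_n$ or $n\phi_t\ge52\log(u\log u)$. If $\phi_t>1$, no tests are made and $\hat\epsilon_t=1$.

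The search starts from a finite list of scales. KSU list the pairwise distances, which is not enough for $t/2$-nets: if the pool points are equidistant, the only listed net is the whole pool. We list one scale for each value of the pair consisting of $\cN(t/2)$ and $\{(i,j):\rho(x_i,x_j)<t\}$. This list needs no labels, has at most $m^3$ members, and includes a scale attaining $\psi^*$. This and the correction in Section~\ref{sec:remark} are our only changes to the algorithm.

A scale $t$ is pruned if $|h_t|+1>m/2$, or if a smaller listed scale has a smaller net. Thus $\phi_t$ is nonincreasing on the scales that remain. While any remain, the search estimates $\epsilon_t$ at their median $t$. It goes \emph{right}, discarding the scales $\le t$, if $\hat\epsilon_t<\phi_t$. It goes \emph{left}, discarding the scales $\ge t$, if $\hat\epsilon_t>1.1\phi_t$. Otherwise it halts. Let $t_0$ be the last tested scale at which it did not go left, if there is one. The output is $h_{\hat t}$, where $\hat t$ minimizes $\hat\epsilon_t+\frac23\phi_t+\frac3{\sqrt2}\sqrt{\hat\epsilon_t\phi_t}$ over $t_0$ and the scales at which the search went left.

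\subsection{Proof of Theorem~\ref{thm:marmann}}

As before, we show that the output nearly minimizes $\psi$ among all the tested rules, and deduce both bounds from this.

\begin{proof}
Put $w_t=\max(\hat\epsilon_t,\phi_t)$. All implied constants below are universal.

\textbf{(i) Votes.} Suppose that at most a quarter of the examples in a cell are $t$-noisy. By Eq.~\eqref{eq:pure}, the other examples in it are classified correctly unless at least half of its $Q$ draws are noisy. This has probability at most $e^{-Q/8}\le\eta/(2m)$, by Hoeffding's inequality $\P[\mathrm{Bin}(Q,p)\ge Q(p+a)]\le e^{-2Qa^2}$. Any other cell has at most four times as many examples as noisy ones. So $\epsilon_t\le4\nu(t)$ except with probability $\eta/2$.

\textbf{(ii) Estimates.} We claim that, except with probability $\eta/2$,
\begin{equation}\label{eq:est}
w_t=\Theta(\psi_t),\qquad \hat\epsilon_t\ge\phi_t\ \Rightarrow\ w_t\le2\epsilon_t,\qquad\text{and $O(L/\psi_t)$ tests are made.}
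\end{equation}
This is immediate if $\phi_t>1$. Otherwise, Lemma~\ref{lem:tail} gives $|\sqrt{Z_n}-\sqrt{n\epsilon_t}|\le\sqrt{\ell_n}$ for all $n\in\{8,16,\ldots\}$, except with probability $\sum_n\eta/n<\eta/2$. At the final $n$ we have $n\phi_t\le104\log(u\log u)\le208\log u$, and hence $\ell_n\le\log(u\log u)=O(L)$. Either stopping condition therefore implies $52\ell_n\le nw_t$, so $|\sqrt{\hat\epsilon_t}-\sqrt{\epsilon_t}|\le\frac17\sqrt{w_t}$. This gives the first two assertions. The final $n$ exceeds $8$, and the procedure did not stop at $n/2$. So $Z_{n/2}=O(L)$, and thus $n\epsilon_t=O(L)$. Together with $n\phi_t=O(L)$, this gives the third.

At most $1+3\log_2m\le2m$ scales are tested, each with fresh randomness. So (i) and (ii) hold for all of them except with probability $2m\eta<\delta/3$. Assume this, and the conclusion of Lemma~\ref{lem:compress}.

\textbf{(iii) The output is nearly the best tested rule.} The final minimization is of a quantity that is $\Theta(w_t)$. If it omits a tested scale $t$, then the search went right at $t$. In that case $t_0>t$, and $w_{t_0}\le1.1\phi_{t_0}\le1.1\phi_t\le1.1w_t$. By Eqs.~\eqref{eq:compare} and~\eqref{eq:est}, it follows that $\hat G=O(w_t)=O(\psi_t)$ for every tested $t$. A test uses at most $Q+1=O(L)$ labels, so the total is $O(L^2\log(m)/\hat G+L|\hat h|)$. This gives Eq.~\eqref{eq:ksu}, as in Section~\ref{sec:mainproof}.

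\textbf{(iv) Some tested rule is good.} There is an unpruned scale $t^*$ with $\nu(t^*)+\phi_{t^*}\le3\psi^*$. To see this, take a listed scale $s$ attaining $\psi^*$. If $|h_s|+1\le m/2$, let $t^*$ have the smallest net among the listed scales $\le s$. Otherwise $\phi_s>\frac12$, and a scale with a one-point net will do.

Consider the step at which the search discards $t^*$ or halts, whichever comes first, and let $t$ be the scale tested there. One possibility is that $t\ge t^*$ and the search did not go left, which gives $w_t\le1.1\phi_t\le1.1\phi_{t^*}$. The other is that $t\le t^*$ and it did not go right, which gives $w_t\le2\epsilon_t\le8\nu(t)\le8\nu(t^*)$. By (iii), $\hat G=O(w_t)=O(\psi^*)$. Lemma~\ref{lem:compress} and Eq.~\eqref{eq:bench} complete the proof.
\end{proof}

\section{A Lower Bound for the Printed Benchmark}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
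Take a center $c$ and $m^3$ leaves, with each leaf at distance $1$ from $c$ and at distance $2$ from the other leaves. Give $c$ mass $m^{-1/2}$, and spread the rest evenly over the leaves. Let the label be an independent fair coin, so that every classifier has error $\frac12$.

With probability tending to $1$, the center occurs between $1$ and $2\sqrt m$ times, and no leaf occurs twice. Removing the copies of $c$ then shows that $\nu(3/2)\le2/\sqrt m$. The greedy procedure that scans $c$ first has $\cN(3/2)=1$. Hence $\gprint\le\GB(2/\sqrt m,1)=O(m^{-1/2})$.
\end{proof}

The same example explains why we take nets to be maximal, as greedy nets are. KSU also allow covering by closed balls. Under that convention $\{c\}$ would be a $1$-net, while $\nu(2)\le2/\sqrt m$, so even $\gmin$ would be unattainable.

\section{Discussion}\label{sec:discussion}

The delicate requirement in the KSU theorem is that the number of labels be bounded in terms of the classifier finally returned. Selection by survival time meets this requirement directly, because the winner is the candidate that was tested most. It also uses no ordering of the candidates. This is why we need neither monotone net sizes nor a reliable labeling at every scale, and why one label per cell is enough.

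Like the original result, ours loses a constant factor against the benchmark, and so does not address Bayes-consistency. We have not revisited the passive and active lower bounds of KSU, which are separate from their main theorem.

\end{document}
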